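# A Short Proof of the Complexity Bounds for Maximum Volume Inscribed Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P\subset\mathbb R^n$ be a polytope given by $m$ linear inequalities and lying between the balls of radii $1$ and $R$ about the origin, and let $0<\epsilon\le1$. Anstreicher proved that an inscribed ellipsoid with at least $e^{-\epsilon}$ times the maximum volume can be found in $O(m^{3.5}\ln(mR/\epsilon))$ arithmetic operations, and in fact in $O((mn^2+m^{1.5}n)\ln R+m^{3.5}\ln(m/\epsilon))$. We give an elementary, self-contained proof of both bounds. The center and the shape of the ellipsoid are expressed through a single vector of $m$ weights, and Newton's method is applied to $m$ equations in these weights. The analysis rests on one matrix inequality and does not use self-concordance.

**Keywords:** Maximum volume inscribed ellipsoid, weighted least squares, path following.

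## 1 Introduction

Consider a polytope $\mathcal P=\{\xi\mid A\xi\le b\}$, where $A$ has nonzero rows $a_1^T,\dots,a_m^T$ and $n$ columns. Throughout the paper we assume that

$$B(0,1)\subset\mathcal P\subset B(0,R)$$

for a given $R$, and that $0<\epsilon\le1$. In particular $A$ has rank $n$, and $m>n$. Write $E^*$ for the maximum volume inscribed ellipsoid (MVIE) of $\mathcal P$. An ellipsoid $E\subset\mathcal P$ is *$e^{-\epsilon}$-maximal* when $\mathrm{Vol}(E)\ge e^{-\epsilon}\,\mathrm{Vol}(E^*)$. Such ellipsoids are used to round polytopes, and to choose the test points in the inscribed ellipsoid method for convex optimization [12].

Nesterov and Nemirovskii [10] computed an $e^{-\epsilon}$-maximal ellipsoid in $O(m^{2.5}(n^2+m)\ln(mR/\epsilon))$ operations, and Khachiyan and Todd [6] in $O(m^{3.5}\ln(mR/\epsilon)\ln(n\ln R/\epsilon))$. The bound

$$O\left(m^{3.5}\ln\left(\frac{mR}{\epsilon}\right)\right)\tag{1}$$

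was obtained by Nemirovski [9] and, in a different way, by Anstreicher [1], who also sharpened it to

$$O\left((mn^2+m^{1.5}n)\ln R+m^{3.5}\ln\left(\frac m\epsilon\right)\right).\tag{2}$$

More recent work includes Sun's analysis of the polarity process [11] and high-accuracy methods for symmetric polytopes [7]. The bounds in these two papers involve instance-dependent constants.

Both proofs of (1) need substantial machinery. The proof in [9] develops a theory of self-concordant convex-concave functions. The proof in [1] applies the theory of self-concordant barriers to a barrier that changes with the iterate. It compares different barriers through matrix geometric means, follows two paths in a space of matrices, and adapts a reduction from [6] to solve each Newton system in $O(m^3)$ operations.

We prove (2), and with it (1), without any of these tools. Our unknown is a vector of $m$ weights, and the center of the ellipsoid is the weighted least squares solution of $A\xi=b$. Each iteration solves one explicit $m\times m$ linear system, and there are no inner iterations. The initial weights are given by a formula in terms of an approximate analytic center of $\mathcal P$. The cost of finding that center is classical and is quoted in [1]. We prove it as well, so that the whole argument depends only on basic linear algebra.

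The closest formulation to ours is that of Zhang and Gao [15], who also eliminate the matrix variable in favor of weights. They obtain practical primal-dual algorithms, but no comparable worst-case bound (see also [11, Section 1.1]). Our overall scheme is the short-step method of linear programming, as in [8]. Central paths defined through the diagonal of a projection matrix have been used for linear programming in [3].

**Notation:** The vector of ones is $\mathbf 1$. Products, quotients and inequalities of vectors are componentwise. We write $Y,D,Z$ for the diagonal matrices $\mathrm{Diag}(y),\mathrm{Diag}(d),\mathrm{Diag}(z)$. The symbol $\circ$ is the entrywise product of matrices, and $\preceq$ is the semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$. Operations are counted in exact real arithmetic.

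## 2 Preliminaries

The matrix $J$ in the following lemma will be the Jacobian of our equations. Although it is in general indefinite, its inverse is easy to bound.

**Lemma 2.1** *Let $Q$ be an $m\times m$ orthogonal projection matrix, let $d\in\mathbb R^m$, and suppose that $z_i=d_i^2-Q_{ii}>0$ for every $i$. Put*

$$K=Z+Q\circ Q,\qquad L=DQD,\qquad J=K-2L.$$

*Then $J$ is nonsingular. If $Jp=r$, then $p^TKp$ and $p^TLp$ are both at most $r^TZ^{-1}r$.*

**Proof:** Since $\sum_jQ_{ij}^2=Q_{ii}$, every vector $v$ satisfies

$$0\le\|Q\,\mathrm{Diag}(v)\,Q\|_F^2=v^T(Q\circ Q)v\le\sum_{i,j}Q_{ij}^2\frac{v_i^2+v_j^2}{2}=\sum_iQ_{ii}v_i^2 .$$

(This estimate is familiar from the volumetric barrier [14].) Thus $0\prec Z\preceq K\preceq D^2$. It follows that $LK^{-1}L\succeq LD^{-2}L=L$, and so

$$JK^{-1}J=K+4(LK^{-1}L-L)\succeq K.$$

Hence $J$ is nonsingular, and $p^TKp\le r^TK^{-1}r\le r^TZ^{-1}r$. By the Cauchy–Schwarz inequality, $|p^Tr|\le(p^TKp)^{1/2}(r^TK^{-1}r)^{1/2}\le r^TZ^{-1}r$. Therefore $2p^TLp=p^TKp-p^Tr\le2r^TZ^{-1}r$. □

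## 3 The MVIE problem

Given a vector of weights $y>0$ in $\mathbb R^m$, define

$$M=A^TYA,\qquad x=M^{-1}A^TYb,\qquad s=b-Ax,\qquad z_i=y_i\left(s_i^2-a_i^TM^{-1}a_i\right),$$

and associate with $y$ the ellipsoid

$$E(y)=\{\xi\mid(\xi-x)^TM(\xi-x)\le1\}.$$

Let $Q=Y^{1/2}AM^{-1}A^TY^{1/2}$ be the orthogonal projection onto the range of $Y^{1/2}A$, and let $d=Y^{1/2}s$. Then

$$d=(I-Q)Y^{1/2}b,\qquad z_i=d_i^2-Q_{ii},\qquad 0\le Q_{ii}\le1,\qquad \operatorname{tr}Q=n.\tag{3}$$

We will follow the solutions of $z=\mu\mathbf 1$ as $\mu$ decreases. The path itself is not new. It consists of stationary points of the barrier $-\ln\det X-\mu\sum_i\ln((b_i-a_i^Tx)^2-a_i^TXa_i)$, with $X=M^{-1}$, variants of which underlie [1, 6, 10]. The representation $X=(A^TYA)^{-1}$ is the one used in [15]. Here the center is eliminated as well, so that $A^TYs=0$ holds exactly for every $y$.

To analyze a fixed $y$, we may substitute $\xi=x+M^{-1/2}\xi'$, which replaces $(A,b)$ by $(AM^{-1/2},s)$. This preserves ratios of volumes. It also preserves the range of $A$ and changes $b$ by an element of that range, so by (3) it leaves $Q,d,s,z$ unchanged for *every* weight vector. In these *normalized coordinates* we have $E(y)=B(0,1)$, and

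$$b=s,\qquad\sum_iy_ia_ia_i^T=I,\qquad\sum_iy_is_ia_i=0,\qquad Q_{ij}=\sqrt{y_iy_j}\,a_i^Ta_j.\tag{4}$$

The next lemma is a quantitative form of the usual proof that John's conditions [4] are sufficient for optimality; compare [2].

**Lemma 3.1** *If $y$, $s$ and $z$ are positive, then $E(y)\subset\mathcal P$ and $\ln\left(\mathrm{Vol}(E^*)/\mathrm{Vol}(E(y))\right)\le\mathbf 1^Tz$.*

**Proof:** In normalized coordinates the hypothesis gives $\|a_i\|<s_i=b_i$, so $E(y)\subset\mathcal P$. Write $E^*=c+TB(0,1)$ with $T$ symmetric and positive definite. The inclusion $E^*\subset\mathcal P$ says that $\|Ta_i\|\le s_i-a_i^Tc$ for every $i$. By (4) and (3),

$$\operatorname{tr}T=\sum_iy_ia_i^TTa_i\le\sum_iy_is_i(s_i-a_i^Tc)=\sum_id_i^2=n+\mathbf 1^Tz.$$

Applying $\ln t\le t-1$ to the eigenvalues of $T$ gives $\ln\det T\le\operatorname{tr}T-n\le\mathbf 1^Tz$. □

## 4 Main stage

For $\mu>0$, call $y$ *$\delta$-centered for $\mu$* if

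$$y>0,\qquad s>0,\qquad\|z-\mu\mathbf 1\|\le\delta\mu.$$

The main stage starts from a $y$ that is $\frac1{20}$-centered for some $\mu_0$. Such a $y$ is constructed in Section 5.

> **ALGORITHM (Main stage):**
> Given $y$, $\mu=\mu_0$, $\theta=1/(50\sqrt m)$.
> **While** $\mu>\epsilon/(2m)$
> &emsp;Compute $Q,d,z$ from $y$, and solve $(Z+Q\circ Q-2DQD)\,p=\mu\mathbf 1-z$.
> &emsp;$y\leftarrow y(\mathbf 1+p)$, $\ \mu\leftarrow\mu/(1+\theta)$.
> **End**
> Return $E(y)$.

**Lemma 4.1** *If $y$ is $\frac1{20}$-centered for $\mu$, then $p$ is well defined and $y^+=y(\mathbf 1+p)$ is $\frac1{40}$-centered for $\mu$.*

**Proof:** Use normalized coordinates for $y$, and mark the quantities belonging to $y^+$ with a superscript $+$. Let $r=\mu\mathbf 1-z$. We have $0.95\mu\le z_i\le1.05\mu$, so Lemma 2.1 applies, $p$ is well defined, and $r^TZ^{-1}r\le\mu/380$. Put

$$N=\sum_iy_ip_ia_ia_i^T,\qquad g=\sum_iy_ip_is_ia_i.$$

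From (4) we get $M^+=I+N$, $\ A^TY^+b=g$, $\ \|N\|\le\max_i|p_i|$, and

$$y_ia_i^TNa_i=((Q\circ Q)p)_i,\qquad y_is_ia_i^Tg=(Lp)_i.\tag{5}$$

We first bound the step. Multiplying (5) by $p_i$, summing, and applying Lemma 2.1 gives

$$p^TZp+\|N\|_F^2=p^TKp\le\frac{\mu}{380},\qquad\|g\|^2=p^TLp\le\frac{\mu}{380}.$$

Thus $\|N\|\le\|p\|\le1/19$. Hence $y^+>0$, the matrix $W=(I+N)^{-1}$ satisfies $0\prec W\preceq\frac{19}{18}I$, and $x^+=Wg$. With $\eta=1/18$ it follows that

$$\|N\|\le\|p\|\le\eta,\qquad\max\left\{\|N\|_F^2,\ \|x^+\|^2,\ \operatorname{tr}(NWN)\right\}\le\eta^2\mu.\tag{6}$$

Since $Y^{1/2}A$ has orthonormal columns, $\sqrt{y_i}\,s_i^+=d_i-\sqrt{y_i}\,a_i^Tx^+\ge\sqrt{z_i}-\|x^+\|>0$. So $s^+>0$.

Next we compute $z^+$. Using $x^+=g-Nx^+$ and $W=I-N+NWN$, and then (5), we obtain

$$\frac{z_i^+}{1+p_i}=y_i\left((s_i-a_i^Tx^+)^2-a_i^TWa_i\right)=z_i+\big((Q\circ Q-2L)p\big)_i+f_i=\mu-z_ip_i+f_i,\tag{7}$$

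where the last equality is the definition of $p$, and

$$f_i=2d_i\sqrt{y_i}\,a_i^TNx^+\;+\;y_i(a_i^Tx^+)^2\;-\;y_ia_i^TNWNa_i.$$

Regard these three terms as vectors indexed by $i$. By (3) and (6),

$$d_i^2\|N\|^2\le z_i\|N\|^2+\|N\|_F^2\le2.05\,\eta^2\mu,$$

so the first vector has norm at most $2(\max_id_i)\|N\|\,\|x^+\|\le3\eta^2\mu$. The other two have nonnegative entries, which by (4) sum to $\|x^+\|^2$ and $\operatorname{tr}(NWN)$ respectively. Hence $\|f\|\le5\eta^2\mu$.

Finally, (7) can be written as $z^+-\mu\mathbf 1=pr-zp^2+(\mathbf 1+p)f$. Since $\|r\|\le\eta\mu$,

$$\|z^+-\mu\mathbf 1\|\le\big(1+1.05+5(1+\eta)\big)\eta^2\mu<8\eta^2\mu<\frac{\mu}{40}.\qquad\square$$

**Theorem 4.2** *Suppose that the initial $y$ is $\frac1{20}$-centered for some $\mu_0\ge1$. Then the main stage returns an $e^{-\epsilon}$-maximal ellipsoid in $O(m^{3.5}\ln(m\mu_0/\epsilon))$ operations.*

**Proof:** Suppose that $y$ is $\frac1{20}$-centered for $\mu$, and let $\mu^+=\mu/(1+\theta)$. By Lemma 4.1, $y^+$ and $s^+$ are positive, and

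$$\left\|\frac{z^+}{\mu^+}-\mathbf 1\right\|\le(1+\theta)\left\|\frac{z^+}{\mu}-\mathbf 1\right\|+\theta\sqrt m\le\frac{1.02}{40}+\frac1{50}<\frac1{20}.$$

So every iterate is $\frac1{20}$-centered for the current $\mu$. At termination $\mathbf 1^Tz\le2m\mu\le\epsilon$, and Lemma 3.1 shows that $E(y)$ is $e^{-\epsilon}$-maximal. There are $O(\sqrt m\ln(m\mu_0/\epsilon))$ iterations. Each multiplies or inverts a fixed number of matrices with at most $m$ rows and columns, at a cost of $O(m^3)$. □

## 5 Preliminary stage

For an interior point $\xi$ of $\mathcal P$, let $\sigma=b-A\xi$ and

$$\lambda(\xi)=\max\left\{\mathbf 1^T(Ah/\sigma)\ \middle|\ h\in\mathbb R^n,\ \|Ah/\sigma\|\le1\right\}.$$

Equivalently, $\lambda(\xi)$ is the norm of the projection of $\mathbf 1$ onto the range of $\mathrm{Diag}(\sigma)^{-1}A$. It is the usual measure of proximity to the analytic center of $\mathcal P$. Any point with small $\lambda$ supplies the initial weights directly.

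**Lemma 5.1** *If $\lambda(\xi)\le0.01$ and $\mu_0=40n$, then $y=\mu_0\mathbf 1/\sigma^2$ is $\frac1{20}$-centered for $\mu_0$.*

**Proof:** For these weights the vector $v=Q\mathbf 1$ has norm $\lambda(\xi)$. Since $b-\sigma$ is in the range of $A$, (3) gives $d=(I-Q)Y^{1/2}\sigma=\sqrt{\mu_0}\,(\mathbf 1-v)$. Thus $s>0$, and $z_i/\mu_0-1=-2v_i+v_i^2-Q_{ii}/\mu_0$. Therefore

$$\|z/\mu_0-\mathbf 1\|\le2\|v\|+\|v\|^2+n/\mu_0<1/20.\qquad\square$$

It remains to find such a $\xi$. This is a standard task of linear programming, and we claim no novelty for its solution. We follow the auxiliary path of [10, Section 3.2.3] using Karmarkar's partial updating [5]; see also [13].

Scale the inequalities so that $b=\mathbf 1$. Then $\|a_i\|\le1$, because $B(0,1)\subset\mathcal P$. The algorithm keeps an approximation $\bar\sigma$ of the current slack vector $\sigma=b-A\xi$, together with the inverse of $\bar A^T\bar A$, where $\bar A=\mathrm{Diag}(\bar\sigma)^{-1}A$.

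> **ALGORITHM (Preliminary stage):**
> Given $\xi=0$, $u=\bar\sigma=\mathbf 1$, $t=1$, $\delta=1/200$, $\tau=\delta/\sqrt m$.
> **While** $t>\delta/(mR)$
> &emsp;$t\leftarrow(1-\tau)t$, $\ u\leftarrow(1-\tau)u$.
> &emsp;$h=(\bar A^T\bar A)^{-1}A^T(\mathbf 1/\sigma-u)$, $\ q=\bar Ah$.
> &emsp;$u\leftarrow\mathbf 1/\sigma-q/\bar\sigma$, and then $\xi\leftarrow\xi-h$.
> &emsp;Reset $\bar\sigma_i\leftarrow\sigma_i$ for each $i$ with $\bar\sigma_i/\sigma_i\notin[1/1.1,\,1.1]$.
> **End**

**Lemma 5.2** *The preliminary stage finds an interior point $\xi$ of $\mathcal P$ with $\lambda(\xi)\le0.01$ in $O((mn^2+m^{1.5}n)\ln(mR))$ operations.*

**Proof:** We show that each iteration preserves the conditions

$$\sigma>0,\qquad A^Tu=tA^T\mathbf 1,\qquad\|u\sigma-\mathbf 1\|\le\delta,\tag{8}$$

which hold initially. After $t$ and $u$ are scaled, the equation still holds and $\|\mathbf 1-u\sigma\|\le\delta+\tau\sqrt m=2\delta$. By the choice of $h$, the second update of $u$ does not change $A^Tu$.

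Let $w=\bar\sigma/\sigma$, whose entries lie in $[1/1.1,\,1.1]$. The vector $q$ is the projection of $w(\mathbf 1-u\sigma)$ onto the range of $\bar A$, so $\|q\|\le3\delta$. The updated vectors are $\sigma^+=\sigma(\mathbf 1+wq)>0$ and $u^+=(\mathbf 1-q/w)/\sigma$. Hence

$$\|u^+\sigma^+-\mathbf 1\|=\|(w-\mathbf 1/w-q)\,q\|\le(0.2+3\delta)\,3\delta<\delta,$$

which proves (8).

Consider the final $\xi$, and any $h$ with $\|Ah/\sigma\|\le1$. Both points $\xi\pm h$ lie in $\mathcal P$, so $\|h\|\le R$. By (8),

$$\mathbf 1^T(Ah/\sigma)=(\mathbf 1-u\sigma)^T(Ah/\sigma)+t\,\mathbf 1^TAh\le\delta+tmR\le2\delta.$$

Thus $\lambda(\xi)\le0.01$.

There are $k=O(\sqrt m\ln(mR))$ iterations, each costing $O(mn)$ operations apart from maintaining the inverse. The first inverse costs $O(mn^2)$. A reset changes $\bar A^T\bar A$ by a matrix of rank one, so the inverse can be updated in $O(n^2)$ operations by the Sherman–Morrison formula. Index $i$ is reset only when $\ln\sigma_i$ has moved by more than $\ln1.1$ since $\bar\sigma_i$ was last assigned. In one iteration the total movement is

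$$\sum_i|\ln(1+w_iq_i)|\le2\sqrt m\,\|wq\|\le\sqrt m.$$

So there are $O(k\sqrt m)$ resets, and the total work is $O(mn^2+kmn+k\sqrt m\,n^2)$, as claimed. □

**Theorem 5.3** *Let $B(0,1)\subset\mathcal P\subset B(0,R)$ and $0<\epsilon\le1$. Then an $e^{-\epsilon}$-maximal ellipsoid for $\mathcal P$ can be computed within the operation bound (2), and hence within (1).*

**Proof:** Run the preliminary stage, form the weights of Lemma 5.1, and run the main stage with $\mu_0=40n$. By Lemma 5.2 and Theorem 4.2, the result is $e^{-\epsilon}$-maximal and the work is

$$O\left((mn^2+m^{1.5}n)\ln(mR)+m^{3.5}\ln(m/\epsilon)\right).$$

Since $mn^2+m^{1.5}n\le2m^3$, this gives (2), and (2) implies (1). □
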